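# Uniform Feasibility for Soft-Min Control Barrier Functions Under a Cascade Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the log-sum-exp (*soft-min*) smoothing of finitely many constraints is a Control Barrier Function (CBF) for every sufficiently large smoothing parameter. The proof of the existing guarantee, due to Alan and De Schutter, needs the vector field to be transversal to each active constraint, and it needs a gap between constraints that rules out corners. We replace both requirements by a *cascade condition*: each constraint either has a uniform margin or is driven, through at most $d$ links, by a constraint that has one. Under this condition the soft-min is a CBF, on bounded or unbounded sets, above an explicit threshold that is a tower of exponentials of height $d$. Affine examples show that this height is optimal in the worst case. The condition covers high-order CBFs with linear gains and a uniform margin, and all strictly safe polyhedra of affine systems. For smooth, compact, strictly safe problems with linearly independent active gradients, it is necessary and sufficient for the closed-loop guarantee to survive every smooth positive rescaling and repetition of the constraints. We also apply the result to backup CBFs.

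## I. Introduction

A safety filter modifies a desired input so that the inequality defining a Control Barrier Function (CBF) holds [1]. It can be relied on only if that inequality is feasible throughout the safe set. When the safe set is an intersection of several constraints, these are often merged into one smooth function by the soft-min [2], [3]. The smoothed set is smaller than the intersection, so its invariance needs a separate proof.

Molnar and Ames [3] give a condition under which the soft-max, used for unions, is a CBF, and they give approximation bounds for the soft-min. Rabiee and Hoagg apply the soft-min to samples of a backup trajectory [4] and to the last functions of several high-order CBF chains [5]. Liu and Fitzsimmons [6] verify the barrier inequality for a chosen parameter with an SMT solver. Cohen et al. [7] prove feasibility for unsmoothed families when one input strictly increases all active constraints. An earlier relative is the smoothing of contractive polyhedral Lyapunov functions by Blanchini and Miani [8].

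The closest work is that of Alan and De Schutter [9], whose problem formulation we adopt. For compact sets they give a threshold above which the soft-min is a CBF. For unbounded sets satisfying tail conditions they state an analogue for extended CBFs [10]. Their argument uses transversality at every active constraint, and a uniform gap between the smallest constraint and the others. The gap excludes corners. Transversality fails for high-order CBFs [11], [12]: where two consecutive functions of the chain vanish, the derivative of the first is zero for every input.

**Contributions.** We extend the main theorem of [9] to sets with corners and tangencies.

(i) If $N$ constraints form a cascade of depth $d$ with margin $r$, coupling $\kappa$ and decay rate $\gamma$, then their soft-min is a CBF, with the same decay rate, for every smoothing parameter
$$\theta>\frac{\kappa}{r}\,E^{\circ d}\Big(\frac{\gamma}{\kappa}\log N\Big),\qquad E(t)=e^t-1 .$$
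No gap, compactness or constraint qualification is assumed (Theorem 1). Compact transversal problems have depth $0$.

(ii) The height of this tower is optimal in the worst case (Theorem 2). When the levels of the cascade do not depend on the state, constant weights remove the tower (Corollary 1).

(iii) For affine systems on polyhedra, strict safety implies the cascade condition (Proposition 2).

(iv) For smooth, compact, strictly safe problems with linearly independent active gradients, the closed loop satisfies the cascade condition exactly when the guarantee holds for every rescaling and repetition of the constraints (Theorem 3). In this class, some rescaling always works (Theorem 4).

The cascade inequalities are comparison inequalities of the kind used for high-order CBFs [11], [12] and vector barrier certificates [13]. There they certify the nonsmooth intersection. Our contribution is to show that they also certify its soft-min approximation, and at what cost.

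**Organization.** Section II recalls CBFs and the theorem of [9]. Section III contains the main results. Section IV treats backup CBFs, Section V gives an example, and Section VI concludes.

## II. Background

### A. Notation

Let $\mathbb I_N=\{1,\dots,N\}$, with $N\ge2$. The $d$-fold iterate of a function $G$ is $G^{\circ d}$, and $G^{\circ0}$ is the identity. We put $E(t)=e^t-1$. The entropy of a positive probability vector $w\in\mathbb R^N$ is $H(w)=\sum_iw_i\log(1/w_i)$. It satisfies
$$\log\frac1{\max_iw_i}\le H(w)\le\log N. \tag{1}$$

### B. Control Barrier Functions and the Soft-Min

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m, \tag{2}$$
with $f$ locally Lipschitz, and write $L_fh(x,u)=\nabla h(x)^\top f(x,u)$.

**Definition 1** ([1]). A function $h\in C^1$ is a *CBF* for (2) if there is a class-$\mathcal K$ function $\alpha$ such that $\sup_{u\in\mathbb U}L_fh(x,u)\ge-\alpha(h(x))$ whenever $h(x)\ge0$.

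A locally Lipschitz feedback $k:\mathbb R^n\to\mathbb U$ gives the closed loop
$$\dot x=F(x)=f(x,k(x)), \tag{3}$$
with flow $\phi_t$. A CBF for (3) is a function with $L_Fh\ge-\alpha(h)$ on $\{h\ge0\}$. It is also a CBF for (2).

Given $h_1,\dots,h_N\in C^1(\mathbb R^n)$ and $\theta>0$, define
$$\hat h=\min_ih_i,\qquad \tilde h_\theta=-\frac1\theta\log\sum_ie^{-\theta h_i},\qquad \hat{\mathcal S}=\{\hat h\ge0\},\qquad \tilde{\mathcal S}_\theta=\{\tilde h_\theta\ge0\}.$$
We assume $\hat{\mathcal S}\ne\emptyset$ and write $\mathcal A(x)=\{i: h_i(x)=0\}$ for $x\in\hat{\mathcal S}$. The standard bounds
$$\hat h-\frac{\log N}{\theta}\le\tilde h_\theta<\hat h \tag{4}$$
show that the sets $\tilde{\mathcal S}_\theta$ lie in $\hat{\mathcal S}$ and exhaust $\{\hat h>0\}$. The weights $w_i=e^{-\theta(h_i-\tilde h_\theta)}$ sum to one and satisfy
$$\nabla\tilde h_\theta=\sum_iw_i\nabla h_i,\qquad h_i=\tilde h_\theta+\frac1\theta\log\frac1{w_i}. \tag{5}$$

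### C. The Existing Threshold

As in [9], system (3) is *strictly safe* if $\phi_t(x)\in\operatorname{Int}\hat{\mathcal S}$ for all $x\in\hat{\mathcal S}$ and $t>0$. We call it *transversal* if
$$L_Fh_i(x)>0\qquad\text{for all }x\in\hat{\mathcal S},\ i\in\mathcal A(x). \tag{6}$$

Let $\hat{\mathcal S}$ be compact and let $T_\varepsilon=\{0\le\hat h\le\varepsilon\}$. Theorem 3 of [9] uses constants $\varepsilon,M,r,\delta>0$ such that, on $T_\varepsilon$,
$$|L_Fh_i|\le M,\qquad h_i=\hat h\Rightarrow L_Fh_i\ge r,\qquad h_i\ne\hat h\Rightarrow h_i\ge\hat h+\delta. \tag{7}$$
It concludes that $\tilde h_\theta$ is a CBF for
$$\theta>\max\Big\{\frac{\log N}{\varepsilon},\ \frac1\delta\log\frac{N(r+M)}{r}\Big\}. \tag{8}$$

Lemma 1 of [9] asserts that these constants exist under strict safety and the Mangasarian–Fromovitz constraint qualification. This is not true in general. Under (7), the continuous function $h_i-\hat h$ takes values in $\{0\}\cup[\delta,\infty)$. The set of minimizing indices is therefore constant on each connected component of $T_\varepsilon$, which excludes even a rectangle. Moreover, strict safety does not imply (6), and without (6) the conclusion itself can fail.

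**Example 1.** Let $\dot x_1=x_2^2-x_1$ and $\dot x_2=\frac12-x_2$, with
$$(h_1,\dots,h_4)=(x_1,\ 5-x_1,\ 1-x_2,\ 2+x_2).$$
Then $\hat{\mathcal S}=[0,5]\times[-2,1]$. A solution starting in $\hat{\mathcal S}$ has $x_2(t)\in(-2,1)$ for $t>0$, and $x_2$ vanishes at most once. Hence
$$x_1(t)=e^{-t}x_1(0)+\int_0^te^{s-t}x_2(s)^2\,ds\in(0,5),$$
so the system is strictly safe.

Let $\theta\ge1$. The sum $\sum_ie^{-\theta h_i}$ exceeds $1$ at $(0,0)$ and is at most $2e^{-5/2}+e^{-1}+e^{-2}<1$ at $(5/2,0)$. Thus $\tilde h_\theta(x_1,0)=0$ for some $x_1\in(0,5/2)$. At that point $w_1>w_2$ and $w_3>w_4$, so
$$L_F\tilde h_\theta=-x_1(w_1-w_2)-\tfrac12(w_3-w_4)<0.$$
The soft-min is not a CBF for any $\theta\ge1$.

## III. Main Results

### A. Problem Formulation

We seek a hypothesis that admits corners and tangencies and still makes $\tilde h_\theta$ a CBF for all large $\theta$. By Example 1, some tangencies must be excluded. Fix constants $r,\kappa,\gamma>0$ and an integer $d\ge0$.

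**Definition 2** (Cascade). The constraints form a *cascade of depth $d$* at $(x,u)$ if there are levels $\ell:\mathbb I_N\to\{0,\dots,d\}$ with the following properties. If $\ell(i)=0$, then
$$L_fh_i(x,u)\ge r-\gamma h_i(x). \tag{9}$$
If $\ell(i)\ge1$, then for some $j$ with $\ell(j)<\ell(i)$,
$$L_fh_i(x,u)\ge\kappa h_j(x)-\gamma h_i(x). \tag{10}$$

**Assumption 1** (Cascade condition). For every $x\in\hat{\mathcal S}$ there is $u\in\mathbb U$ such that the constraints form a cascade of depth $d$ at $(x,u)$.

The input, the levels and the indices $j$ may depend on $x$, with no continuity required. We say that $k$ *realizes* Assumption 1 if $u=k(x)$ can be used. On $\hat{\mathcal S}$, the inequalities persist when $r$ and $\kappa$ are decreased and $\gamma$ is increased.

**Remark 1** (High-order CBFs). Let $\psi_0$ have relative degree $d+1$, and let $\psi_\nu=\dot\psi_{\nu-1}+\gamma\psi_{\nu-1}\in C^1$ for $1\le\nu\le d$. Suppose that at each point of $\bigcap_\nu\{\psi_\nu\ge0\}$ some admissible input gives $\dot\psi_d+\gamma\psi_d\ge r$. Then $\psi_0,\dots,\psi_d$ satisfy Assumption 1, with $\kappa=1$ and with $\psi_\nu$ at level $d-\nu$. The same holds for several chains served by a common input.

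### B. Uniform Threshold

By (5), smoothing costs at most $\gamma\log N/\theta$ in the barrier inequality. If level $0$ carries enough weight, its margin pays this cost. If its weight is small, its constraints are large compared with $1/\theta$, and they drive the levels above through (10). The next lemma quantifies this trade-off for one level.

**Lemma 1.** If $X\ge0$ and $0<P'\le P\le1$, then
$$XP'+(P-P')\log\frac1{P'}\ge P\log(1+X).$$

*Proof.* Put $z=P'/P\in(0,1]$. Since $P'\le z$, the left side is at least $P[Xz+(1-z)\log(1/z)]$. The inequality $\log t\le t-1$ gives $\log(1+X)\le\log(1/z)+z(1+X)-1$. Therefore
$$Xz+(1-z)\log\frac1z-\log(1+X)\ge1-z-z\log\frac1z\ge0,$$
where the last step uses $\log(1/z)\le1/z-1$. ∎

**Theorem 1** ($\tilde h_\theta$ is a CBF for cascades). Let Assumption 1 hold, and put
$$\theta^*=\frac\kappa r\,E^{\circ d}\Big(\frac\gamma\kappa\log N\Big). \tag{11}$$
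For each $\theta>\theta^*$ there is $c_\theta>0$ such that
$$L_f\tilde h_\theta(x,u)\ge-\gamma\tilde h_\theta(x)+c_\theta \tag{12}$$
for every $x\in\tilde{\mathcal S}_\theta$ and every input $u$ provided by Assumption 1 at $x$. In particular, $\tilde h_\theta$ is a CBF for (2) with $\alpha(s)=\gamma s$, and $0$ is a regular value of $\tilde h_\theta$.

*Proof.* Fix such $x$ and $u$, with levels $\ell$, and let $P_\nu=\sum_{\ell(i)\le\nu}w_i$. An index of smallest level cannot have an index below it, so level $0$ is nonempty. Thus $0<P_0\le\dots\le P_d=1$.

Suppose $\ell(i)=\nu\ge1$, and let $j$ be the index in (10). Then $w_j\le P_{\nu-1}$. Since $\tilde h_\theta(x)\ge0$, (5) gives
$$h_j(x)\ge\frac1\theta\log\frac1{P_{\nu-1}}.$$
By (5) and (1) we also have
$$\sum_iw_ih_i=\tilde h_\theta+\frac{H(w)}\theta\le\tilde h_\theta+\frac{\log N}\theta.$$
Multiply (9) and (10) by $w_i$ and sum over $i$. With $X_0=r\theta/\kappa$, this yields
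$$L_f\tilde h_\theta+\gamma\tilde h_\theta\ge\frac\kappa\theta\Big[X_0P_0+\sum_{\nu=1}^d(P_\nu-P_{\nu-1})\log\frac1{P_{\nu-1}}-\frac\gamma\kappa\log N\Big]. \tag{13}$$

Define $X_\nu=\log(1+X_{\nu-1})$. Lemma 1 gives
$$X_{\nu-1}P_{\nu-1}+(P_\nu-P_{\nu-1})\log\frac1{P_{\nu-1}}\ge X_\nu P_\nu.$$
Applying this for $\nu=1,\dots,d$ shows that the first two terms in the bracket of (13) sum to at least $X_dP_d=X_d$. Hence (12) holds with
$$c_\theta=\frac{\kappa X_d-\gamma\log N}{\theta},$$
which does not depend on $x$. Since $X_0=E^{\circ d}(X_d)$ and $E$ is increasing, $c_\theta>0$ exactly when $\theta>\theta^*$. Finally, (12) forces $\nabla\tilde h_\theta\ne0$ where $\tilde h_\theta=0$. ∎

For $d=0$, $1$ and $2$, the threshold (11) equals
$$\frac{\gamma\log N}{r},\qquad\frac\kappa r\big(N^{\gamma/\kappa}-1\big),\qquad\frac\kappa r\big(e^{N^{\gamma/\kappa}-1}-1\big).$$
When the levels are fixed, this growth can be avoided by weights that are only exponential in the level.

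**Corollary 1.** Let Assumption 1 hold with $d\ge1$ and with levels independent of $x$. Let $\lambda\ge\max\{1,\,d\gamma\log N/\kappa\}$. Then the soft-min of the functions $\lambda^{\ell(i)}h_i$ is a CBF with $\alpha(s)=\gamma s$ for every $\theta>2\gamma\log N/r$.

*Proof.* The weighted functions define the same set $\hat{\mathcal S}$ and form a cascade with constants $r,\lambda\kappa,\gamma$. Put $t_0=\gamma\log N/(\lambda\kappa)\le1/d$. For $t>0$,
$$\frac1{E(t)}=\frac{\coth(t/2)-1}{2}\ge\frac1t-\frac12.$$
Hence $1/E^{\circ d}(t_0)\ge1/t_0-d/2\ge1/(2t_0)$. The threshold (11) for the weighted functions is therefore at most $2\lambda\kappa t_0/r=2\gamma\log N/r$. ∎

### C. Sharpness

For $d=0$, the threshold (11) is exact. Take $\dot x_i=r-\gamma x_i$ and $h_i=x_i$ on $\mathbb R^N$. At the point with all coordinates equal to $\log N/\theta$, we have $\tilde h_\theta=0$ and $L_F\tilde h_\theta=r-\gamma\log N/\theta$. This is negative for every $\theta<\theta^*$. The next result treats positive depth.

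**Theorem 2** (The tower is necessary). Let $d\ge1$, $N\ge d+2$ and $r,\kappa,\gamma>0$. Put
$$\beta=\frac\gamma\kappa\log(N-d)-d,$$
and suppose $\beta\ge\log(N-d)$. There is a strictly safe affine system on $\mathbb R^N$, with constraints $h_i=x_i$, that satisfies Assumption 1 with these constants and for which $\tilde h_\theta$ is not a CBF for any
$$0<\theta\le\frac\kappa r\exp^{\circ d}(\beta). \tag{14}$$

*Proof.* Consider the system without input
$$\dot x_1=r-\gamma x_1,\qquad\dot x_i=\kappa x_{\min\{i-1,d\}}-\gamma x_i\quad(2\le i\le N).$$
It is a cascade with $\ell(i)=\min\{i-1,d\}$. It is strictly safe by variation of constants and induction on $i$.

Let $p=N-d\ge2$. Put $w_d=e^{-\beta}$ and $w_{i-1}=\exp(-1/w_i)$ for $i=d,\dots,2$, so that $w_1=1/\exp^{\circ d}(\beta)$. We have $w_d\le1/p$, and $w_{i-1}\le w_i/2$ because $e^t\ge2t$. Hence $\eta=w_1+\dots+w_d<2/p\le1$. Set $w_i=(1-\eta)/p$ for $i>d$. Then $w$ is a positive probability vector with entries at most $1/p$, so $H(w)\ge\log p$ by (1).

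At the point $x_i=\theta^{-1}\log(1/w_i)$, the soft-min vanishes and its weights are $w$. Since $w_i\log(1/w_{i-1})=1$ for $2\le i\le d$,
$$\frac\theta\kappa L_F\tilde h_\theta=\frac{r\theta}\kappa w_1+(d-1)+(1-\eta)\beta-\frac\gamma\kappa H(w).$$
Under (14) the first term is at most $1$. As $\eta\beta>0$, the right side is less than $d+\beta-(\gamma/\kappa)\log p=0$. This violates Definition 1. ∎

**Remark 2.** For fixed $d$ and $\gamma>\kappa$, Theorem 2 applies to all large $N$. Since $E\le\exp$, the best threshold valid for all cascades then lies between
$$\frac\kappa r\exp^{\circ d}\Big(\frac\gamma\kappa\log(N-d)-d\Big)\quad\text{and}\quad\frac\kappa r\exp^{\circ d}\Big(\frac\gamma\kappa\log N\Big).$$
The towers have the same height, and their top arguments differ by $d+o(1)$ as $N\to\infty$.

### D. Transversal and Polyhedral Cases

We first show that Theorem 1 covers every compact problem satisfying (7), since (7) implies (6).

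**Proposition 1.** If $\hat{\mathcal S}$ is compact and (6) holds, then $k$ realizes Assumption 1 with $d=0$.

*Proof.* There are $r,\varepsilon>0$ such that $L_Fh_i(x)\ge r$ whenever $x\in\hat{\mathcal S}$ and $h_i(x)\le\varepsilon$. Otherwise a convergent sequence of violating points, with $r,\varepsilon\to0$, would contradict (6). Let $M$ bound all $|L_Fh_i|$ on $\hat{\mathcal S}$, and put $\gamma=(r+M)/\varepsilon$. Then (9) holds where $h_i\le\varepsilon$. It also holds where $h_i>\varepsilon$, because there $r-\gamma h_i<-M$. ∎

The same proof, applied to a single function, gives a fact that we use twice:
$$\{h\ge0\}\text{ compact and }L_Fh>0\text{ on }\{h=0\}\ \Longrightarrow\ h\text{ is a CBF for (3)}. \tag{15}$$

**Remark 3.** The logarithmic dependence on $M/r$ in (8) also survives without a gap. Let $\hat{\mathcal S}$ be compact. Suppose that, on $T_\varepsilon$, we have $L_Fh_i\ge-M$ for all $i$, and $L_Fh_i\ge r$ whenever $h_i<\hat h+\delta$. This follows from (7) with the same constants. It also follows from (6) with small enough $\varepsilon,\delta,r$. If $i_0$ is a minimizing index at a point of $T_\varepsilon$, then
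$$L_F\tilde h_\theta\ge w_{i_0}\big(r-(N-1)Me^{-\theta\delta}\big).$$
By (4) and (15), the bound (8) remains valid with $N(r+M)$ replaced by the smaller number $(N-1)M$.

For affine data, strict safety alone suffices.

**Proposition 2.** Let $F$ be affine, let each $h_i$ be affine and nonconstant, and let (3) be strictly safe. Then $k$ realizes Assumption 1 with $d\le N-1$. The polyhedron $\hat{\mathcal S}$ may be unbounded and may have redundant constraints.

*Proof.* **1) A comparison identity.** This step is the classical criterion for invariant polyhedra, cf. [14]. By the affine Farkas lemma, the affine functions that are nonnegative on $\hat{\mathcal S}$ form the cone generated by $1,h_1,\dots,h_N$. This cone contains $h_i\circ\phi_t$ for $t>0$. Thus $(h_i\circ\phi_t-h_i)/t$ lies in the cone generated by $1,h_1,\dots,h_N,-h_i$, which is finitely generated and hence closed. Letting $t\downarrow0$ gives
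$$L_Fh_i=b_i+\sum_jB_{ij}h_j-\gamma_0h_i,\qquad b_i\ge0,\ B_{ij}\ge0. \tag{16}$$
By increasing the diagonal entries $B_{ii}$, we can use one $\gamma_0>0$ for all $i$.

**2) Use of strict safety.** Draw an edge $i\to j$ when $B_{ij}>0$. Let $R_i$ be the set of indices reachable from $i$, including $i$. Suppose $b_j=0$ for all $j\in R_i$. By (16), the vector $(h_j)_{j\in R_i}$ then obeys a homogeneous linear differential equation along trajectories. If it vanished at a point of $\hat{\mathcal S}$, it would vanish at all later times. This contradicts strict safety, because each $h_j$ is positive on $\operatorname{Int}\hat{\mathcal S}$.

A feasible linear program that is bounded below attains its minimum. Hence there is $\sigma>0$ such that $\sum_{j\in R_i}h_j\ge\sigma$ on $\hat{\mathcal S}$ for every such $i$. If there is no such $i$, put $\sigma=1$.

**3) Levels.** Choose $r>0$ no larger than $\sigma/N$ or any positive $b_j$. Choose $\kappa>0$ no larger than any positive $B_{ij}$, and put $\gamma=\gamma_0+1$. For $x\in\hat{\mathcal S}$, let
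$$D(x)=\{j:\ b_j>0\ \text{ or }\ h_j(x)\ge\sigma/N\}.$$
By (16), $L_Fh_j\ge b_j+h_j-\gamma h_j$ on $\hat{\mathcal S}$, so (9) holds for $j\in D(x)$. By step 2, every $R_i$ meets $D(x)$. Let $\ell(i)\le N-1$ be the length of a shortest path from $i$ to $D(x)$. If $\ell(i)\ge1$, then (16) gives (10), with $j$ the next index on that path. ∎

### E. An Exact Criterion for Compact Sets

**Assumption 2.** The set $\hat{\mathcal S}$ is compact, $h_i\in C^3$, $F\in C^2$, and (3) is strictly safe. At each $x\in\hat{\mathcal S}$, the gradients $\nabla h_i(x)$, $i\in\mathcal A(x)$, are linearly independent.

Write $q_i=L_Fh_i$. Under Assumption 2, $\partial\hat{\mathcal S}=\{\hat h=0\}$. Strict safety implies that $F\ne0$ on $\partial\hat{\mathcal S}$ and that
$$q_i\ge0\quad\text{on }\hat{\mathcal S}\cap\{h_i=0\}. \tag{17}$$

Near $\bar x\in\partial\hat{\mathcal S}$, choose coordinates $(y,z)$, ranging over a small box centered at the origin, with $y_j=h_j$ for $j\in\mathcal A(\bar x)$. In these coordinates $\bar x$ is the origin and $\hat{\mathcal S}$ is $\{y\ge0\}$.

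Call $i\in\mathcal A(\bar x)$ *transversal* if $q_i(\bar x)>0$, and *tangent* if $q_i(\bar x)=0$. For tangent $i$, (17) shows that $\bar x$ minimizes $q_i$ on $\{y\ge0,\ y_i=0\}$. Consequently
$$\nabla q_i(\bar x)=\sum_{j\in\mathcal A(\bar x)}a_{ij}\nabla h_j(\bar x),\qquad a_{ij}\ge0\ \text{ for }j\ne i, \tag{18}$$
with unique coefficients $a_{ij}=\partial q_i/\partial y_j(\bar x)$. Draw an edge from a tangent index $i$ to $j\ne i$ when $a_{ij}>0$.

Strict safety and transversality are unchanged when a constraint is rescaled or listed twice. We ask when the soft-min guarantee has the same invariance. A *presentation* of the constraints is a finite list $g_\nu=\rho_\nu h_{i(\nu)}$ in which each $\rho_\nu\in C^\infty(\mathbb R^n)$ is positive and every $i\in\mathbb I_N$ occurs at least once.

**Theorem 3** (Exact criterion). Under Assumption 2, the following are equivalent.

(a) At every $\bar x\in\partial\hat{\mathcal S}$, every tangent index has a directed path to a transversal index.

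(b) The feedback $k$ realizes Assumption 1 for some $r,\kappa,\gamma,d$.

(c) For every presentation, the soft-min $\tilde g_\theta$ is a CBF for (3) for all sufficiently large $\theta$.

If these hold, one can take $d\le n-1$. If they fail, there is a presentation for which $\tilde g_\theta$ is not a CBF for (3) for any sufficiently large $\theta$.

*Proof.* **1) (a) implies (b).** By compactness, it suffices to find constants that work in a neighborhood of each $\bar x\in\hat{\mathcal S}$. Give level $0$ to the indices that are inactive or transversal at $\bar x$. Near $\bar x$, an inactive $h_i$ has a positive lower bound while $q_i$ is bounded, and a transversal $q_i$ has a positive lower bound. In both cases (9) holds locally on $\hat{\mathcal S}$ for small $r$ and large $\gamma$.

For tangent $i$, let $\ell(i)$ be the length of a shortest path to a transversal index. Then $\ell(i)\le|\mathcal A(\bar x)|-1\le n-1$. Let $j$ be the next index on this path. Shrink the box and enlarge $\gamma$ so that $\partial q_i/\partial y_j\ge a_{ij}/2$ and $\partial q_i/\partial y_i\ge-\gamma$ throughout the box.

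Given $(y,z)$ with $y\ge0$, let $y^\circ$ be obtained from $y$ by setting $y_i$ and $y_j$ to zero. Then $q_i(y^\circ,z)\ge0$ by (17). Integrating along the segment from $(y^\circ,z)$ to $(y,z)$ gives
$$q_i(y,z)\ge\tfrac12a_{ij}y_j-\gamma y_i,$$
which is (10).

**2) (b) implies (c).** On $\hat{\mathcal S}$ there are bounds $0<\rho_-\le\rho_\nu\le\rho_+$ and $|L_F\log\rho_\nu|\le C$. We have
$$L_Fg_\nu=\rho_\nu q_{i(\nu)}+g_\nu L_F\log\rho_\nu.$$
Give $g_\nu$ the level of $h_{i(\nu)}$. The presentation then forms a cascade with constants $r\rho_-$, $\kappa\rho_-/\rho_+$ and $\gamma+C$. Theorem 1 applies with $u=k(x)$.

**3) Failure of (a).** Suppose the set $Z$ of tangent indices at $\bar x$ with no path to a transversal index is nonempty. No edge leaves $Z$, so $a_{ij}=0$ for $i\in Z$ and $j\in\mathcal A(\bar x)\setminus Z$. Choose
$$K>\frac1{|Z|}\sum_{i,j\in Z}a_{ij},\qquad\rho(x)=\exp\Big(-K\,\frac{F(\bar x)^\top(x-\bar x)}{\|F(\bar x)\|^2}\Big).$$
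Consider the presentation that lists each $g_i=\rho h_i$ twice.

We have $L_Fg_i=\rho\,(q_i+h_iL_F\log\rho)\in C^2$, with $\rho(\bar x)=1$ and $L_F\log\rho(\bar x)=-K$. For $i\in Z$, this function vanishes at $\bar x$ and has gradient $\nabla q_i(\bar x)-K\nabla h_i(\bar x)$ there. Also $\nabla g_j(\bar x)=\nabla h_j(\bar x)$ for $j\in\mathcal A(\bar x)$. By (18) and Taylor's theorem,
$$L_Fg_i(x)=\sum_{j\in Z}a_{ij}g_j(x)-Kg_i(x)+O(\|x-\bar x\|^2),\qquad i\in Z. \tag{19}$$

The map $(g_j)_{j\in\mathcal A(\bar x)}$ is a submersion at $\bar x$, so it has a local $C^1$ right inverse sending $0$ to $\bar x$. For large $\theta$ and $s\in[0,\log(4|Z|)]$, this inverse gives a point $x(\theta,s)$, continuous in $s$, at which
$$g_j=\frac s\theta\quad(j\in Z),\qquad g_j=\frac{2\log\theta}\theta\quad(j\in\mathcal A(\bar x)\setminus Z).$$
Uniformly in $s$, we have $\|x(\theta,s)-\bar x\|=O(\log\theta/\theta)$. The inactive constraints stay bounded away from zero, so
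$$2\sum_{i=1}^Ne^{-\theta g_i(x(\theta,s))}=2|Z|e^{-s}+O(\theta^{-2}).$$
For large $\theta$, this sum exceeds $1$ at $s=0$ and is below $1$ at $s=\log(4|Z|)$. It therefore equals $1$ at some $s_\theta$, and $s_\theta\to\log(2|Z|)$.

At $x_\theta=x(\theta,s_\theta)$ the soft-min vanishes, and the indices outside $Z$ have total weight $O(\theta^{-2})$. By (5) and (19),
$$\theta L_F\tilde g_\theta(x_\theta)=2s_\theta e^{-s_\theta}\Big(\sum_{i,j\in Z}a_{ij}-K|Z|\Big)+O\Big(\frac{\log^2\theta}\theta\Big).$$
The right side has a negative limit. Thus $\tilde g_\theta$ is not a CBF for (3) for any sufficiently large $\theta$, and (c) fails. ∎

In Example 1, condition (a) fails at the origin, where the only active index is tangent. Even in such a case, one common factor repairs the soft-min. Its construction uses averaging along the flow, a standard device of converse Lyapunov theory.

**Theorem 4** (Some rescaling works). Under Assumption 2, there is a polynomial $\psi$ such that the soft-min of $g_i=e^\psi h_i$ is a CBF for (3) for all sufficiently large $\theta$.

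*Proof.* Repeat the integration in step 1 of the previous proof for each active index $i$, setting only $y_i$ to zero. This does not use (a). Together with compactness, it gives $\gamma>0$ such that $q_i\ge-\gamma h_i$ on $\hat{\mathcal S}$ for all $i$.

Let $Q=\prod_ih_i$ and $V(x)=\int_0^1Q(\phi_t(x))\,dt$. Then $V$ is $C^1$ near $\hat{\mathcal S}$, and $L_FV=Q\circ\phi_1-Q$. By strict safety, $L_FV>0$ on the compact set $\partial\hat{\mathcal S}$. Approximate a large multiple of $V$, together with its gradient, uniformly on $\hat{\mathcal S}$ by a polynomial $\psi$. In this way we obtain $L_F\psi>\gamma+1$ on $\partial\hat{\mathcal S}$.

Let $\hat g=\min_ig_i$. By compactness, $L_F\psi\ge\gamma+1$ on $\{0\le\hat g\le\varepsilon\}$ for some $\varepsilon>0$. On that set,
$$L_Fg_i=e^\psi(q_i+h_iL_F\psi)\ge g_i.$$
If $\theta\ge\log N/\varepsilon$ and $\tilde g_\theta(x)=0$, then $0<\hat g(x)\le\varepsilon$ by (4). Hence $L_F\tilde g_\theta(x)\ge\hat g(x)>0$, and (15) completes the proof. ∎

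## IV. Connection to the Backup CBF Framework

Backup CBFs [15] impose the constraints along the trajectory of a backup controller $k_{\rm b}:\mathbb R^n\to\mathbb U$. Let $F_{\rm b}(x)=f(x,k_{\rm b}(x))$ be $C^1$ with a complete flow $\phi_t$. Let the safe set and the backup set be
$$\mathcal S=\bigcap_{j=1}^J\{h_j\ge0\},\qquad\mathcal S_{\rm b}=\bigcap_{j=1}^{J_{\rm b}}\{h_{{\rm b},j}\ge0\},$$
with $C^1$ defining functions, and let $\mathcal S_{\rm b}$ be forward invariant under $F_{\rm b}$.

For sample times $0=\tau_1<\dots<\tau_L\le T$, consider the $N=JL+J_{\rm b}$ functions
$$h_j\circ\phi_{\tau_\nu}\quad(j\le J,\ \nu\le L),\qquad h_{{\rm b},j}\circ\phi_T\quad(j\le J_{\rm b}). \tag{20}$$
Let $\tilde b_\theta$ be their soft-min, and put $\mathcal B_T=\phi_{-T}(\mathcal S_{\rm b})$.

**Corollary 2.** Suppose that the $h_j$ form a cascade at $(y,k_{\rm b}(y))$ for every $y\in\mathcal S\cap\mathcal B_T$, and that the $h_{{\rm b},j}$ do so for every $y\in\mathcal S_{\rm b}$, with common $r,\kappa,\gamma,d$. Then, for every $\theta$ above the threshold (11), $\tilde b_\theta$ is a CBF for (2) with $\alpha(s)=\gamma s$, and $\{\tilde b_\theta\ge0\}\subseteq\mathcal S$.

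*Proof.* Suppose all functions in (20) are nonnegative at $x$. Then $\phi_T(x)\in\mathcal S_{\rm b}$, and $y_\nu=\phi_{\tau_\nu}(x)\in\mathcal S$. Invariance of $\mathcal S_{\rm b}$ gives $\phi_T(y_\nu)=\phi_{\tau_\nu}(\phi_T(x))\in\mathcal S_{\rm b}$, so $y_\nu\in\mathcal B_T$.

For every $C^1$ function $h$, we have $L_{F_{\rm b}}(h\circ\phi_\tau)=(L_{F_{\rm b}}h)\circ\phi_\tau$. Thus the functions belonging to each sample time form a cascade at $(x,k_{\rm b}(x))$, and so do the terminal functions. A union of cascades of depth $d$ is a cascade of depth $d$, so Theorem 1 applies. The inclusion follows from $\tau_1=0$. ∎

**Remark 4.** Let $J=J_{\rm b}=1$ and let $\mathcal S_{\rm b}$ be compact. The proof of Corollary 1 in [9] uses $L_{F_{\rm b}}h>0$ on $\{h=0\}\cap\mathcal B_T$ and $L_{F_{\rm b}}h_{\rm b}>0$ on $\{h_{\rm b}=0\}$. By the argument of Proposition 1, these conditions give our hypothesis with $d=0$, and with $r,\gamma$ independent of the sample times. The threshold is then $\gamma\log N/r$, with no gap between samples. Positive depth also admits high-order chains and, for affine $F_{\rm b}$, strictly safe polyhedral backup sets.

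## V. Example

Consider four first-order lags in series,
$$\dot x_i=x_{i+1}-10x_i\quad(i=1,2,3),\qquad\dot x_4=u-10x_4,\qquad|u|\le1,$$
with the requirement $x_1\ge0$. Its high-order CBF chain with gain $10$ is $h_i=x_i$, $i=1,\dots,4$. At the origin $L_fh_1=0$ for every input, so no feedback is transversal.

**Plain soft-min.** The input $u=1$ gives a cascade with $\ell(i)=4-i$, $d=3$, $r=\kappa=1$ and $\gamma=10$. By Theorem 1, $\tilde h_\theta$ is a CBF for all $\theta>E^{\circ3}(10\log4)$.

A very large parameter is in fact needed. Put
$$w_3=e^{-9},\qquad w_4=\exp(-e^9),\qquad w_1=w_2=\tfrac12(1-w_3-w_4),$$
and $x_i=\theta^{-1}\log(1/w_i)$. Then $\tilde h_\theta(x)=0$ and $H(w)\ge\log2$. For $\theta\le\exp(e^9)$,
$$\theta\max_{|u|\le1}L_f\tilde h_\theta=w_1\log\frac1{w_2}+9w_2+1+\theta w_4-10H(w)\le\frac1e+\frac92+2-10\log2<0.$$
Since $\exp(e^9)>10^{3519}$, the plain soft-min is not a CBF for any $\theta\le10^{3519}$.

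**Weighted soft-min.** Corollary 1 applies with $\lambda=42>30\log4$. Since $28>20\log4$, the soft-min of
$$42^3x_1,\qquad42^2x_2,\qquad42x_3,\qquad x_4$$
is a CBF with $\alpha(s)=10s$ for every $\theta\ge28$. By (4), its safe set contains every $x$ with $42^{4-i}x_i\ge0.05$ for all $i$, and it exhausts the open orthant as $\theta\to\infty$.

## VI. Conclusion

Under the cascade condition, the soft-min is a CBF above an explicit threshold, whether or not the safe set is bounded and even when it has corners and tangencies. In the worst case, each level of the cascade adds one exponential to the threshold. Constant weights avoid this growth when the levels are fixed. Under Assumption 2, the cascade condition is exactly what is needed for the closed-loop guarantee to hold in every presentation. We have not characterized when one fixed presentation works, nor proved a converse for linearly dependent active gradients.
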